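# CONVEX POLYTOPES WITH n + 4 CORNER POINTS IN ℝⁿ NEED QUADRATICALLY MANY RADON PROJECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shukla and Dragotti proposed recovering either $N$ Diracs or a bilevel convex polytope with $N$ corner points in $\mathbb R^n$ from $(N+1)^{n-1}$ one-dimensional Radon projections. We ask how far this count can be lowered when the directions are fixed in advance and must serve every polytope.

For $n\ge69$, we show that every list of fewer than $\lfloor (n-50)/19\rfloor^2$ directions fails on two polytopes with at most $n+4$ corner points. Since $2nN+1$ generic directions suffice, the optimal count has order $n^2$ when $n+4\le N=O(n)$. The threshold $n+4$ is exact: for $N\le n+3$, $O(n\log^3n)$ generic directions suffice. For $n\ge66$, we also construct two polytopes with at most $n+4$ corner points whose projections coincide along infinitely many directions in general position.

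***Index Terms***— Signal sampling, Finite rate of innovation, Radon transforms, Convex polytopes, Moments, Lower bounds.

## 1. INTRODUCTION

Signals with finite rate of innovation can be recovered from finitely many measurements even though they are not bandlimited [13]. In several dimensions, a common strategy is to reduce the problem to one-dimensional projections. Shukla and Dragotti [12] compute the moments of Radon projections from samples, locate the projected corner points with an annihilating filter, and back-project. Their Section 3.4 gives the same count, $(N+1)^{n-1}$ projections, for $N$ Diracs and for a convex polytope with $N$ corner points.

For Diracs of equal weight, much better counts are now known. Any $(n-1)N+1$ directions in general position suffice (see [3] and the history in [9]). Lester and Sørensen [9], building on Matoušek, Přívětivý and Škovroň [10] and on work of Hair and Sahai, showed that $O(n\log N\log\log N)$ generic directions suffice. For convex sets in the plane, four suitable directions are enough [5].

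For polytopes in higher dimensions, Gardner and Gritzmann [4] verify a given polytope with $n+1$ projections, and Gravin, Lasserre, Pasechnik and Robins [6] reconstruct it from $n+1$ projections. Shapiro [11] studies the compatibility of several projections. However, the directions in [4] depend on the polytope, and those in [6] must avoid an exceptional set that depends on it.

In this paper, we show that a single list of directions serving all polytopes must be much longer. Let $K^*(n,N)$ be the least length of a list that determines the convex polytopes in $\mathbb R^n$ with at most $N$ corner points. We prove

$$
\begin{aligned}
n\le K^*(n,N)&\le \lceil700\,n\ln^3(2n+6)\rceil &&(n\ge2,\ n+1\le N\le n+3),\\
\lfloor (n-50)/19\rfloor^2\le K^*(n,N)&\le 2nN+1 &&(n\ge69,\ N\ge n+4).
\end{aligned}
$$

Thus one extra corner point moves the count from nearly linear to quadratic in $n$, whereas the count for $n+4$ Diracs remains nearly linear. We know of no earlier lower bound of this order for polytopes.

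The cause is that a corner point can leave no trace in a projection. This possibility is excluded by hypothesis in [6]. We arrange for it to occur on a quadric cone of directions, and then fit the cone to the given list.

Section 2 computes the effect of adding a corner point and constructs the basic example. Section 3 derives the lower and upper bounds, and Section 4 concludes.

## 2. RADON PROJECTIONS OF POLYTOPES

### 2.1. Radon transform and moments

All polytopes are convex and have unit density. They are full-dimensional unless stated otherwise, and $n\ge2$. For $u\in\mathbb R^n\setminus\{0\}$, the Radon projection of $P$ is

$$R_P(t,u)=\int_P\delta(t-u\cdot x)\,dx .$$

Two polytopes *agree at* $u$ if their projections along $u$ are equal. A list of directions *determines* a class if no two distinct members agree at every direction of the list.

Directions are in *general position* if any $n$ of them are linearly independent. A property holds for *generic* lists if it holds outside the zero set of a nonzero polynomial. It then holds for almost every list, and for some lists of integer vectors.

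We use the Fantappiè transform, as in [7, 8]. For large $r$, put

$$\Phi_P(r,u)=\int_P(r-u\cdot x)^{-n-1}dx=\sum_{k\ge0}\binom{n+k}{k}r^{-n-1-k}\int_P(u\cdot x)^k\,dx. \tag{1}$$

A compactly supported measure is determined by its moments. Hence $P$ and $Q$ agree at $u$ exactly when $\Phi_P(\cdot,u)=\Phi_Q(\cdot,u)$.

For a simplex, $\Phi_P$ is its volume divided by $\prod_v(r-u\cdot v)$, the product being over its corner points [7]. Triangulating a polytope with corner set $V$, without new points, gives

$$\Phi_P(r,u)=\frac{H_P(r,u)}{\prod_{v\in V}(r-u\cdot v)}. \tag{2}$$

Here $H_P$ has degree $|V|-n-1$ in $r$ and leading coefficient $\operatorname{vol}P$. We make three observations.

**(a)** Let $\pi_v\in(0,1]$ be the fraction of the volume in simplices of the triangulation that contain $v$. Then $\sum\pi_v=n+1$, and the centroid of $P$ is $\frac1{n+1}\sum\pi_vv$.

**(b)** If $|V|=n+2$, each simplex omits one corner point. Therefore $H_P=(\operatorname{vol}P)(r-u\cdot c)$ with $c=\sum(1-\pi_v)v$. This convex combination has no weight equal to one, so $c$ is not a corner point.

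**(c)** If a segment $[v,v']$ meets a compact convex set $D$, then $\operatorname{conv}(D,v)$ and $\operatorname{conv}(D,v')$ have union $\operatorname{conv}(D,v,v')$ and intersection $D$. For the union, split the segment at a point of $D$. For the intersection, suppose a common point lies outside $D$. Take an affine function that is negative there and nonnegative on $D$. It must be negative at both $v$ and $v'$, hence on the whole segment, which is impossible.

### 2.2. Adding a corner point

Let $D\subset\mathbb R^n$ have a corner set $S$ of size $n+2$. Up to scale, $S$ has one affine dependence:

$$\sum_s\lambda_ss=0,\qquad\sum_s\lambda_s=0.$$

Split $S$ into $S_+,S_-,S_0$ according to the sign of $\lambda_s$. The simplices $\operatorname{conv}(S\setminus\{s\})$, $s\in S_+$, triangulate $D$ [1, Section 2.4]. By Cramer's rule their volumes are $\kappa\lambda_s$, for one constant $\kappa>0$. The boundary faces of this triangulation are $\operatorname{conv}(S\setminus\{s,t\})$ with $s\in S_+$ and $t\notin S_+$.

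Write a point as $v=\sum\gamma_ss$ with $\sum\gamma_s=1$. The vector $\gamma$ is defined up to multiples of $\lambda$, so $\lambda_s\gamma_t-\lambda_t\gamma_s$ is a well-defined affine function of $v$. For $s\in S_+$ and $t\notin S_+$, this function vanishes on the face above, is nonnegative on $D$, and equals $\lambda_s$ at $t$.

Consequently, $\operatorname{conv}(D,v)$ is obtained from $D$ by attaching pyramids with apex $v$ and volumes $\kappa a_{st}$, where

$$a_{st}=(\lambda_s\gamma_t-\lambda_t\gamma_s)^-,\qquad s\in S_+,\ t\notin S_+,$$

and $z^-=\max(-z,0)$. Put $\Pi=\prod_{s\in S}(r-u\cdot s)$. Then

$$\Phi_{\operatorname{conv}(D,v)}-\Phi_D=\frac{\kappa\sum a_{st}(r-u\cdot s)(r-u\cdot t)}{(r-u\cdot v)\,\Pi}.$$

Expanding the numerator about $r=u\cdot v$ gives the key identity

$$\Phi_{\operatorname{conv}(D,v)}-\Phi_D=\frac\kappa\Pi\left[A_vr+u\cdot g_v+\frac{B_v(u)}{r-u\cdot v}\right], \tag{3}$$

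where

$$A_v=\sum a_{st},\qquad g_v=A_vv-\sum a_{st}(s+t),$$

$$B_v(u)=\sum a_{st}\,\big(u\cdot(s-v)\big)\big(u\cdot(t-v)\big).$$

On the quadric cone $B_v(u)=0$, the location of $v$ disappears from the denominator, and only $A_v$ and $g_v$ remain visible. For a single added point, these data still suffice.

**Lemma 1.** *If $v,v'\notin D$, $A_v=A_{v'}$ and $g_v=g_{v'}$, then $v=v'$.*

*Proof.* Let $A>0$ be the common value of $A_v$ and $A_{v'}$. Primes denote quantities belonging to $v'$. Put $\Delta=\gamma-\gamma'$. After adding a multiple of $\lambda$ to $\gamma$, we may assume $\sum_{S_+}\Delta_s=\sum_{S_-}\Delta_s$.

Let $\rho_s$ be the sum of the weights $a$ over pairs containing $s$. Then $g_v=\sum(A\gamma_s-\rho_s)s$, and these coefficients sum to $-A$. Hence, for some $\theta\in\mathbb R$,

$$A\Delta_s-(\rho_s-\rho_s')=\theta\lambda_s\qquad(s\in S). \tag{4}$$

For $t\in S_0$, the quantity $\rho_t$ is a fixed positive multiple of $\gamma_t^-$. Thus $A\gamma_t-\rho_t$ is strictly increasing in $\gamma_t$, and (4) gives $\Delta_t=0$. The weights involving $S_0$ are therefore the same for $v$ and $v'$.

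Multiply (4) by $\Delta_s/|\lambda_s|$ and sum over $S_+\cup S_-$. The right side vanishes, and we obtain

$$A\sum_{S_+\cup S_-}\frac{\Delta_s^2}{|\lambda_s|}+\sum_{s\in S_+,\,t\in S_-}(a'_{st}-a_{st})\left(\frac{\Delta_s}{|\lambda_s|}+\frac{\Delta_t}{|\lambda_t|}\right)=0.$$

Since $a_{st}$ is a nonincreasing function of $\gamma_s/|\lambda_s|+\gamma_t/|\lambda_t|$, every term is nonnegative. Hence $\Delta=0$. ∎

With two added points, this rigidity fails.

### 2.3. Example: two polytopes that agree on the intersection of four quadrics

Fix $m\ge1$, and put

$$L=2m+6,\qquad p=4L+2,\qquad d=2p-2=16m+50.$$

Let $s_1,\dots,s_p$ and $t_1,\dots,t_p$ be the corner points of two simplices with centroid zero, lying in complementary $(p-1)$-dimensional subspaces of $\mathbb R^d$. Their convex hull $D$ has $d+2$ corner points, with $\lambda=1$ on the $s_i$ and $\lambda=-1$ on the $t_l$.

We describe a point $\sum\sigma_is_i+\sum\tau_lt_l$ by a coefficient vector $(\sigma,\tau)$ with total sum one. Its weights are $a_{il}=(\sigma_i+\tau_l)^-$.

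**The four added points.** Split $\{1,\dots,p\}$ into halves

$$E'=\{*'\}\cup I_1\cup I_3,\qquad E''=\{*''\}\cup I_2\cup I_4,$$

where each block $I_j$ has size $L$ and is labelled $1,\dots,L$. Let $E_j$ be the half containing $I_j$. Write $*$ for its special index and $I_j^\circ$ for its other block.

For a small $\eta>0$, define $b_j=(\alpha,\beta)$ by

$$\alpha_*=-1,\qquad\beta_*=1+\eta L,\qquad \alpha_i=-\eta i,\quad\beta_i=\eta(i-1)\quad(i\in I_j),$$

with all other entries zero. The entries of $b_j$ sum to zero. For $i,l\in E_j$, the numbers $\bar a^j_{il}=(\alpha_i+\beta_l)^-$ are as follows.

| | $l=*$ | $l\in I_j$ | $l\in I_j^\circ$ |
|---|---|---|---|
| $i=*$ | $0$ | $1-\eta(l-1)$ | $1$ |
| $i\in I_j$ | $0$ | $\eta\max(i-l+1,0)$ | $\eta i$ |
| $i\in I_j^\circ$ | $0$ | $0$ | $0$ |

Set $\bar a^j_{il}=0$ for all other pairs. The total $\bar A=\sum\bar a^j_{il}$ is independent of $j$. Let $c_j$ be the coefficient vector formed by the row sums and the column sums of $\bar a^j/\bar A$. It is supported on $E_j$ and has sum two.

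At $\eta=0$ we have $c_1=c_3$ and $c_2=c_4$. Fix $\eta>0$ so small that all entries of $c_1-c_3$ and $c_2-c_4$ have absolute value less than $1/(2p)$.

Let $h'$ have $\sigma_i=\tau_i=1/p$ on $E'$ and zero entries elsewhere. Define $h''$ likewise on $E''$. For a small $\varepsilon>0$, put

$$
\begin{aligned}
v_1&=h''+\varepsilon b_1,& v_3&=h''+\varepsilon b_3+\varepsilon(b_2-b_4)-(c_2-c_4),\\
v_2&=h'+\varepsilon b_2,& v_4&=h'+\varepsilon b_4+\varepsilon(b_1-b_3)-(c_1-c_3).
\end{aligned}
$$

Each vector has sum one. On $E_j$ the entries of $v_j$ are those of $\varepsilon b_j$, and off $E_j$ they exceed $1/(2p)$. For small $\varepsilon$, the weights of $v_j$ are therefore exactly $\varepsilon\bar a^j_{il}$. Thus

$$A_{v_j}=\varepsilon\bar A,\qquad g_{v_j}=\varepsilon\bar A\,(v_j-c_j).$$

By construction, $v_1+v_2-v_3-v_4=c_1+c_2-c_3-c_4$. Hence $g_{v_1}+g_{v_2}=g_{v_3}+g_{v_4}$.

**The two polytopes.** Define

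$$P=\operatorname{conv}(D,v_1,v_2),\qquad Q=\operatorname{conv}(D,v_3,v_4).$$

The midpoints of $[v_1,v_2]$ and $[v_3,v_4]$ have positive coefficients, so they lie in $D$. Write $B_j=B_{v_j}$ and $z_j=u\cdot v_j$. Observation (c) and (3) give

$$\Phi_P-\Phi_Q=\frac\kappa\Pi\left[\frac{B_1(u)}{r-z_1}+\frac{B_2(u)}{r-z_2}-\frac{B_3(u)}{r-z_3}-\frac{B_4(u)}{r-z_4}\right]. \tag{5}$$

So $P$ and $Q$ agree at every common zero of the four quadratic forms.

**The shape of the quadrics.** Identify $u$ with the numbers $x_i=u\cdot s_i$ and $y_l=u\cdot t_l$, which are subject only to $\sum x_i=\sum y_l=0$. Then

$$B_j(u)=\varepsilon\sum_{i,l}\bar a^j_{il}(x_i-z_j)(y_l-z_j).$$

Let $U_j^x$ consist of the vectors with $y=0$, with $x$ supported on $I_j$, and with

$$\sum x_i=\sum ix_i=\sum i^2x_i=0.$$

Define $U_j^y$ symmetrically. These spaces have three properties.

1. All four $z_k$ vanish on them. Indeed, by the table and the definition of $v_k$, both coefficient sequences of $v_k$ restrict on $I_j$ to polynomials of degree at most two in the label.
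2. For $k\ne j$, they lie in the radical of $B_k$. Indeed, the rows of $\bar a^k$ indexed by $I_j$ are zero, and its columns indexed by $I_j$ are all equal.
3. On $U_j^x\oplus U_j^y$, the form $B_j$ equals $\varepsilon\eta\sum\max(i-l+1,0)\,x_iy_l$.

The $L\times L$ matrix in property 3 is triangular with unit diagonal. After three linear conditions are imposed on each side, it still has rank at least $L-6=2m$. Choose $2m$-dimensional subspaces of $U_j^x$ and $U_j^y$ on which this pairing is nondegenerate, and let $W_j$ be their sum.

Let $W_0$ be the set of vectors that are $B_j$-orthogonal to $W_j$ for every $j$. By property 2, subtracting from $u$ its $B_j$-orthogonal projection onto $W_j$, for each $j$, leaves a vector of $W_0$. Hence

$$\mathbb R^d=W_0\oplus W_1\oplus\dots\oplus W_4,\qquad\dim W_0=d-16m=50,$$

and $B_j(u)$ is the sum of the values of $B_j$ on the $W_j$ and $W_0$ components of $u$.

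Linear coordinates of $u$ are inner products with a basis of $\mathbb R^d$. There is therefore a basis consisting of $X_i^j,Y_i^j$ $(1\le j\le4,\ 1\le i\le2m)$ and $Z_1,\dots,Z_{50}$ such that

$$B_j(u)=\sum_{i=1}^{2m}(u\cdot X_i^j)(u\cdot Y_i^j)+q_j(u\cdot Z_1,\dots,u\cdot Z_{50}), \tag{6}$$

where the $q_j$ are quadratic forms. In particular $B_1+B_2-B_3-B_4\not\equiv0$, so (5) shows that $P\ne Q$.

**Passing to $\mathbb R^n$.** Let $T:\mathbb R^d\to\mathbb R^n$ be linear and injective, and let $w_1,\dots,w_{n-d}$ span a complement of its image. Put $\tilde P=\operatorname{conv}(TP,w_1,\dots,w_{n-d})$, and define $\tilde Q$ likewise. Triangulating $P$ gives

$$\Phi_{\tilde P}(r,u)=C\,\frac{\Phi_P(r,T^{\mathsf T}u)}{\prod_k(r-u\cdot w_k)},$$

and the same constant $C>0$ serves for $Q$. The polytopes $\tilde P,\tilde Q$ are distinct and have at most $n+4$ corner points. We have proved the following.

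**Proposition 1.** *For each $m\ge1$ there are quadratic forms $q_1,\dots,q_4$ in $50$ variables with this property. Given any $16m+50$ linearly independent vectors $X_i^j,Y_i^j,Z_k$ in $\mathbb R^n$, there are two distinct polytopes in $\mathbb R^n$, with at most $n+4$ corner points each, that agree at every common zero of the four forms (6).*

## 3. NUMBER OF PROJECTIONS

### 3.1. Fitting the quadrics to prescribed directions

Let $u_1,\dots,u_K\in\mathbb R^n$ be arbitrary, with $K<m^2$. For $e,f\in\mathbb R^n$, write

$$[e,f]=\big((u_k\cdot e)(u_k\cdot f)\big)_{k=1}^K\in\mathbb R^K.$$

We want a small number of these products to span all the others. Special lists can prevent this, so we first pass to a suitable subspace.

**Lemma 2.** *There is a subspace $U\subset\mathbb R^n$ of codimension less than $3m$ such that, for generic $e_1,\dots,e_m,f_1,\dots,f_m\in U$, the $m^2$ vectors $[e_i,f_l]$ span the same space as all $[e,f]$ with $e,f\in U$.*

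*Proof.* For a subspace $U$, let $F(U)$ be the space of symmetric bilinear forms on $U$ of the type $\omega(e,f)=\xi\cdot[e,f]$, with $\xi\in\mathbb R^K$. Choose $U$ to minimize

$$\dim F(U)+\tfrac m3\operatorname{codim}U.$$

Comparison with $\mathbb R^n$ gives $\operatorname{codim}U\le3K/m<3m$. Comparison with a subspace $U'\subset U$ of codimension $\ell$ in $U$ gives

$$\dim F(U)-\dim F(U')\le m\ell/3. \tag{7}$$

Let $F_\ell$ be the semialgebraic set of forms of rank $\ell\ge1$ in $F(U)$. A tangent vector to a smooth stratum of $F_\ell$ at $\omega$ vanishes on $\ker\omega\times\ker\omega$. To see this, differentiate $\omega(e,e')=0$ along a curve of constant rank, with $e,e'$ moving in the kernel. Applying (7) with $U'=\ker\omega$, we get

$$\dim F_\ell\le\min(m\ell/3,\ K).$$

Fix $\omega\in F_\ell$, and consider the tuples with $\omega(e_i,f_l)=0$ for all $i,l$. Requiring the functionals $\omega(e_i,\cdot)$ to span a space of dimension $a\le\min(m,\ell)$ has codimension $(m-a)(\ell-a)$. The $f_l$ must then satisfy $ma$ independent linear conditions. The total codimension is

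$$m\ell-a(\ell-a).$$

For $\ell\le2m$ this is at least $m\ell-\ell^2/4\ge m\ell/2$. For $\ell>2m$ it is at least $m^2$. In both cases it exceeds $\dim F_\ell$.

Hence the tuples annihilated by some nonzero $\omega\in F(U)$ form a semialgebraic set of positive codimension. For every other tuple, any $\xi$ orthogonal to all $[e_i,f_l]$ is orthogonal to all $[e,f]$ with $e,f\in U$. ∎

### 3.2. Polytopes with n + 4 corner points

Assume $n\ge19m+50$ and $K<m^2$. The subspace $U$ of Lemma 2 then has dimension at least $16m+50$. Choose $16m+50$ generic, and hence independent, vectors in $U$. Call fifty of them $Z_1,\dots,Z_{50}$. Allot to each $j=1,\dots,4$ four $m$-tuples $e,f,e',f'$ from the rest. By genericity, both $(e,f)$ and $(e',f')$ satisfy the conclusion of Lemma 2.

Fix $j$, and consider the following linear equation in two $m\times m$ matrices $G,G'$:

$$\sum_{i,l}G_{il}[e_i,f_l]+\sum_{i,l}G'_{il}[e'_i,f'_l]=-\big(q_j(u_k\cdot Z_1,\dots,u_k\cdot Z_{50})\big)_{k=1}^K. \tag{8}$$

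The right side is a combination of the vectors $[Z_a,Z_b]$. By Lemma 2, equation (8) can be solved for $G$ whatever $G'$ is, and for $G'$ whatever $G$ is. Thus neither $\det G$ nor $\det G'$ vanishes identically on the affine space of solutions. Some solution therefore has both matrices invertible.

For $1\le i\le m$, set

$$X_i^j=e_i,\qquad Y_i^j=\sum_lG_{il}f_l,\qquad X_{m+i}^j=e'_i,\qquad Y_{m+i}^j=\sum_lG'_{il}f'_l.$$

Do this for each $j$. The resulting vectors, together with the $Z_k$, are linearly independent. By (8), all four forms (6) vanish at every $u_k$. Proposition 1 now gives the main result.

**Proposition 2.** *Let $n\ge69$. For every list of fewer than $\lfloor(n-50)/19\rfloor^2$ directions in $\mathbb R^n$, there are two distinct convex polytopes, with at most $n+4$ corner points each, that have the same Radon projections along all of them.*

The example also shows that general position gives no guarantee, however long the list. Take $m=1$ and $n\ge66$, and complete the vectors of Proposition 1 to a basis. In the region where all $u\cdot X_1^j>0$, the four equations read

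$$u\cdot Y_1^j=-\frac{(u\cdot X_2^j)(u\cdot Y_2^j)+q_j(u\cdot Z_1,\dots,u\cdot Z_{50})}{u\cdot X_1^j},\qquad j=1,\dots,4.$$

They define an analytic graph over a connected open subset of $\mathbb R^{n-4}$. The four right sides have poles along four different coordinate hyperplanes, so no nontrivial combination of them is linear. Thus the graph lies in no hyperplane through the origin, and it meets each such hyperplane in a relatively null set.

We can therefore choose points of the graph one after another, each outside the spans of all sets of at most $n-1$ earlier points. This proves the following.

**Proposition 3.** *For every $n\ge66$, there are two distinct convex polytopes in $\mathbb R^n$, with at most $n+4$ corner points each, that have the same Radon projections along an infinite set of directions in general position.*

### 3.3. Polytopes with at most n + 3 corner points

We now show that both phenomena disappear with one corner point fewer. Suppose that $P\ne Q$ have corner sets $V,V'$ of size at most $n+3$, and that they agree at $K>6(n-1)$ directions in general position. Their volumes are then equal, and so are their centroids. Put $S=V\cap V'$. By (2), at each direction $u$ of the list,

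$$H_P(r,u)\prod_{w\in V'\setminus S}(r-u\cdot w)=H_Q(r,u)\prod_{v\in V\setminus S}(r-u\cdot v). \tag{9}$$

We first prove that $|S|\le n$. The case $|S|=n+3$ would give $P=Q$, so two cases remain.

**The case $|S|=n+2$.** Neither polytope contains the other, since their volumes are equal. Hence $P=\operatorname{conv}(D,v)$ and $Q=\operatorname{conv}(D,w)$, where $D=\operatorname{conv}S$ and $v,w\notin D$.

If $D$ lies in a hyperplane, then $P$ and $Q$ are pyramids over the same base, and equality of the centroids gives $v=w$. Otherwise, (3) gives $A_v=A_w$ and $u\cdot g_v=u\cdot g_w$ at every direction of the list. These directions span $\mathbb R^n$, so Lemma 1 gives $v=w$. Either conclusion contradicts $P\ne Q$.

**The case $|S|=n+1$.** We may assume $V\ne S$. At most $4(n-1)$ directions are orthogonal to a difference $v-w$ with $v\in V\setminus S$ and $w\in V'\setminus S$. Consider the others, which number more than $2(n-1)$. At each of them, the two products in (9) are coprime. Since $H_P$ has degree $|V\setminus S|$, it follows that

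$$\Phi_P(r,u)=\operatorname{vol}P\Big/\prod_{s\in S}(r-u\cdot s). \tag{10}$$

These directions span $\mathbb R^n$. Comparing (10) with (1), the centroid of $P$ is $\frac1{n+1}\sum_Ss$. By observation (a),

$$\sum_{v\in V\setminus S}\pi_vv=\sum_{s\in S}(1-\pi_s)s,$$

and the two sides have the same positive total weight. If $V\setminus S$ were a single point, that point would lie in $D=\operatorname{conv}S$, which is impossible for a corner point. So $V\setminus S=\{v,v'\}$, and the open segment from $v$ to $v'$ meets $D$.

Both $P_1=\operatorname{conv}(D,v)$ and $P_2=\operatorname{conv}(D,v')$ are then full-dimensional, with $n+2$ corner points. By observations (b) and (c), equation (10) becomes

$$\operatorname{vol}P=\operatorname{vol}P_1\,\frac{r-u\cdot c}{r-u\cdot v}+\operatorname{vol}P_2\,\frac{r-u\cdot c'}{r-u\cdot v'}-\operatorname{vol}D,$$

for fixed points $c\ne v$ and $c'$. The pole at $r=u\cdot v$ must cancel, so $u$ is orthogonal to $v-c$ or to $v-v'$. At most $2(n-1)$ directions have this property, a contradiction.

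**Counting coincidences.** We now have $\nu=n+1-|S|\ge1$, and both $V\setminus S$ and $V'\setminus S$ have at most $\nu+2$ elements. Since $\deg H_P=|V\setminus S|-\nu$, the two products in (9) have a common factor of degree at least $\nu$. Each direction therefore gives $\nu$ disjoint pairs

$$(v,w)\in(V\setminus S)\times(V'\setminus S)\quad\text{with}\quad u\cdot v=u\cdot w.$$

One pair serves at most $n-1$ directions. As $1\le\nu\le n+1$, we obtain

$$K\le(n-1)\frac{(\nu+2)^2}{\nu}\le(n-1)(n+7). \tag{11}$$

**Generic directions.** For generic lists, (11) can be improved by the spanning-tree method of [10], extended to higher dimensions by Hair and Sahai (see [9, Section 1.4]). Our matchings need not be perfect, so we give the version required here.

Let $\mathcal X=(V\cup V')\setminus S$ and $M=|\mathcal X|$. Then $2\le M\le\min(6\nu,2n+6)$. Join the $\nu$ pairs belonging to $u_k$ by edges of colour $k$. Each colour is a matching, and there are at least $KM/6$ edges in all.

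Put $\mu=K/(6\ln M)$. Choose an inclusion-minimal set $\mathcal Y\subset\mathcal X$, with $|\mathcal Y|\ge2$, that spans at least $\mu|\mathcal Y|\ln|\mathcal Y|$ edges. For a partition of $\mathcal Y$ into at least two parts $J$, define

$$\psi=\sum_J|J|\ln\big(|\mathcal Y|/|J|\big)\ \ge\ \ln2.$$

By minimality, at least $\mu\psi$ edges join different parts. A single colour supplies at most $\psi/\ln2$ of them, because each such edge has an endpoint outside a fixed largest part, and each such endpoint contributes at least $\ln 2$ to $\psi$.

Suppose at most $\frac12\mu\ln2$ colours have been used. Then some unused colour has at least $\mu\psi/(2K)=\psi/(12\ln M)$ edges between parts. Merge parts along these edges. For each edge, the part of one endpoint at least doubles, and these endpoints are distinct. So $\psi$ decreases by at least $\psi/(18\ln M)$.

Starting from singletons, we have $\psi\le M\ln M$. Hence at most $\lceil36\ln^2M\rceil$ colours connect $\mathcal Y$. If $K\ge700\,n\ln^3(2n+6)$, then

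$$n\lceil36\ln^2M\rceil\le\tfrac12\mu\ln2,$$

so the procedure can be run $n$ times with fresh colours. This gives $n$ spanning trees of $\mathcal Y$ with pairwise disjoint colour sets.

Translate one point of $\mathcal Y$ to the origin. The tree edges give $n(|\mathcal Y|-1)$ homogeneous linear equations $u_k\cdot(v-w)=0$ in the same number of unknown coordinates. The points of $\mathcal Y$ form a nonzero solution, so the determinant vanishes.

However, this determinant is a nonzero polynomial in the directions. Indeed, if every colour of the $i$th tree is assigned the $i$th coordinate vector, the only solution is zero. There are finitely many coloured patterns on at most $2n+6$ points, and a generic list avoids the zeros of all their determinants. Together with (11), this proves the following.

**Proposition 4.** *Let $n\ge2$. The convex polytopes in $\mathbb R^n$ with at most $n+3$ corner points are determined by any $(n-1)(n+7)+1$ directions in general position. They are also determined by a generic list of at least $700\,n\ln^3(2n+6)$ directions.*

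Fewer than $n$ directions never suffice, since a polytope can be translated orthogonally to all of them.

### 3.4. Sampling and the general upper bound

Let $P$ and $Q$ have at most $N$ corner points. By (2), the difference $\Phi_P-\Phi_Q$ is a rational function of $r$ whose denominator has degree at most $2N$. If the moments of orders $0,\dots,2N-n-1$ coincide along $u$, then (1) makes this difference $O(r^{-2N-1})$, so it is zero.

These moments thus determine the whole projection, as is known from [6, 11]. They can be computed from samples by the method of [12], provided the kernel reproduces polynomials of degree $2N-n-1$.

The remaining upper bound is an instance of the dimension count of Dym and Gortler [2]. Describe a pair $P\ne Q$ by $2N$ points of $\mathbb R^n$, allowing repetitions. On each of finitely many semialgebraic pieces of this parameter space, the moments are polynomial in the points and in $u$. Agreement at $u$ is therefore a semialgebraic condition.

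For a fixed pair, the directions of agreement lie in a proper algebraic subset of $\mathbb R^n$, since otherwise all moments of $P$ and $Q$ would coincide. The lists of $K$ directions that fail on some pair thus form a semialgebraic set of dimension at most $2nN+K(n-1)$. This is less than $Kn$ when $K>2nN$. Combining this with Proposition 2 gives the final statement.

**Proposition 5.** *A generic list of $2nN+1$ directions, and in particular some list of that many integer directions, determines the convex polytopes in $\mathbb R^n$ with at most $N$ corner points. For every fixed $C>1$, as $n\to\infty$,*

$$K^*(n,N)=\Theta(n^2)\qquad\text{throughout the range }n+4\le N\le Cn.$$

## 4. CONCLUSION

For polytopes with between $n+4$ and $O(n)$ corner points, the $(N+1)^{n-1}$ projections of [12] can be reduced to order $n^2$, and no further. With at most $n+3$ corner points, a nearly linear number suffices. Polytopes therefore do not share the projection count of Diracs, and in dimensions $n\ge66$ no number of directions in general position guarantees their recovery.

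The lower bound holds even when each projection is known exactly. It does not apply to methods that choose directions adaptively or use mixed moments directly. We have not optimized the constants, and our bounds do not give the order of $K^*(n,N)$ when $N$ is much larger than $n$.
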